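# Strongly Monotone Variational Inequalities with Free Variables: A Sharp Cubic Bound for Black-Box Merit Function Minimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander and Martínez reduced variational inequalities to the minimization of a smooth merit function, which is $\|F\|^2$ when all the variables are free. We determine the worst-case cost of this minimization for methods that see only the merit function. The operator $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and no bound on its higher derivatives is assumed. For large $\kappa=L/\mu$ and sufficiently high dimension, every randomized method needs order $\kappa^3\ln(1/\varepsilon)$ evaluations to reduce $\|F\|$ by a factor $\varepsilon\le1/4$, even if it uses derivatives of all orders. A randomized first order algorithm attains this bound. In contrast, $O(\kappa\ln(\kappa/\varepsilon))$ evaluations of $F$ itself are known to suffice.

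**Key words.** Variational inequalities, merit functions, strong monotonicity, complexity lower bounds.

## 1 Introduction

Given a closed convex set $\Omega\subset\mathbb R^n$ and a map $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) asks for $x\in\Omega$ with $\langle F(x),w-x\rangle\ge0$ for every $w\in\Omega$. Suppose that

$$\Omega=\{x\mid g(x)\le0,\ Ax=b,\ \bar x\ge0\},\tag{1}$$

where the $g_i$ are smooth and convex and $\bar x=(x_1,\dots,x_s)$. Andreani, Friedlander and Martínez (Ref. 1) proposed to minimize

$$\|F(x)+g'(x)^Ty+A^Tu-(v,0)\|^2+\rho_1\|z+g(x)\|^2+\rho_2\|Ax-b\|^2+\rho_3[(y^Tz)^p+(\bar x^Tv)^p]\tag{2}$$

subject to $\bar x,y,z,v\ge0$. They proved that stationary points give solutions when $p>1$ and $F'$ is positive definite. Two advantages that they emphasize are that (2) can be handed to a general purpose minimization method, and that this method may use high order derivatives.

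We study how efficient such a method can be when the variables are free. Then $\Omega=\mathbb R^n$ and (2) becomes

$$f(x)=\|F(x)\|^2.$$

Let $\mathcal F_n(\mu,L)$ be the set of $C^\infty$ maps such that $\langle v,F'(x)v\rangle\ge\mu\|v\|^2$ and $\|F'(x)v\|\le L\|v\|$ for all $x,v\in\mathbb R^n$. Put $\kappa=L/\mu$. The goal is to find a point with

$$\|F(x)\|\le\varepsilon\|F(0)\|,\qquad 0<\varepsilon\le1/4.\tag{3}$$

A *black-box method* chooses trial points one after another. Each is a measurable function of a random seed and of the values of $f$ and all its derivatives at the earlier trial points. The method knows $n,\mu,L,\varepsilon$, and its output counts as a trial point. Our results are the following.

(a) If $\kappa$ exceeds an absolute constant and $n$ is large enough, every black-box method needs order $\kappa^3\ln(1/\varepsilon)$ trial points on some $F\in\mathcal F_n(\mu,L)$.

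(b) In every dimension, a randomized method that uses only $f$ and $\nabla f$ reaches (3) within $O(\kappa^3\ln(1/\varepsilon))$ trial points, with probability at least $1-\varepsilon$.

(c) If $F'$ is symmetric, the exponent in (b) drops to 2. So the examples in (a) depend on asymmetry.

Methods of extragradient type reach (3) with $O(\kappa\ln(\kappa/\varepsilon))$ evaluations of $F$; see (Refs. 2–3). Lower bounds in that model, such as the one in (Ref. 4), are linear in $\kappa$. By (a) and (b), replacing the operator by its merit function costs a factor $\kappa^2$, up to a logarithm, and high order derivatives do not recover it.

The closest earlier results concern other classes of functions. Since $\|\nabla f\|^2\ge4\mu^2f$, gradient descent converges linearly at a rate that depends on a Lipschitz constant of $\nabla f$; see (Ref. 5) for saddle problems. Yue, Fang and Lin (Ref. 6) proved that this rate is optimal for deterministic first order methods on general smooth functions that satisfy such an inequality. For general Lipschitz functions, upper bounds for finding approximate stationary points appear in (Refs. 7–8) and a matching lower bound in (Ref. 9). These lower bounds do not supply merit functions of strongly monotone operators, and producing such functions is the main difficulty here.

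Two ingredients of our lower bound are standard: a function that discloses one coordinate per evaluation, and a random rotation (Refs. 10–12). Our algorithm is a rescaled form of the scheme of Cutkosky, Mehta and Orabona (Ref. 8), which samples gradients on segments as in (Ref. 7). We analyze it with the moving-comparator estimate of Zinkevich (Ref. 13).

The lower bound is proved in Section 2. In Section 3 it is transferred to some constrained and perturbed problems. The algorithm is given in Section 4, and Section 5 discusses the scope of the results.

**Notation.** Norms are Euclidean, and $e_i$ is the $i$-th coordinate vector. From Section 2 on, the letters in (1)–(2) are reused freely. We fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $\delta>0$, we put

$$\theta_\delta(t)=\int_0^t\chi(s/\delta)\,ds.$$

Thus $|\theta_\delta|\le2\delta$, $0\le\theta_\delta'\le1$, and $\theta_\delta(t)=t$ for $|t|\le\delta$.

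## 2 Lower Bound Results

Strong monotonicity implies $\langle\nabla f,F\rangle\ge2\mu f$. We first construct a strongly monotone map $G$ and a function $\Phi$ that satisfy an inequality of this type, with $\Phi$ disclosing one coordinate per evaluation. We then add one variable to obtain an operator whose merit function is a multiple of $\Phi$ at all the points that a method is likely to visit.

Fix integers $k,K\ge1$, and put $N=k^3$ and $M=KN$. In the end, $k$ will be proportional to $\kappa$ and $K$ to $\ln(1/\varepsilon)$.

**Lemma 2.1.** There is a $C^\infty$ map $B:\mathbb R^N\to\mathbb R^N$ such that, for all $d,v$:

(a) $\|B'(d)v\|^2\le2\langle v,B'(d)v\rangle$ and $\|B(d)\|\le\min\{2\|d\|,3k\}$;

(b) $\sum_{i<j}d_iB_i(d)\ge0$ for $j=1,\dots,N+1$;

(c) if $j\le N$ and $d_j=\dots=d_N=1$, then $\sum_{i<j}d_iB_i(d)+k^2B_j(d)\ge k^2/2$.

**Proof.** Let $\lambda$ be a nondecreasing $C^\infty$ function on $[0,9k^2)$ that vanishes on $[0,4k^2]$ and tends to infinity at $9k^2$. For $\|p\|<3k$, define

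$$S_i(p)=(1+\lambda(\|p\|^2))p_i+k^{-2}\sum_{l<i}p_l .$$

Then

$$\langle v,S'(p)v\rangle=\Big(1+\lambda-\frac1{2k^2}\Big)\|v\|^2+\frac1{2k^2}\Big(\sum_iv_i\Big)^2+2\lambda'\langle p,v\rangle^2\ge\frac12\|v\|^2 .$$

So $S$ is an injective local diffeomorphism. Since $\|S(p)\|\to\infty$ as $\|p\|\to3k$, its image is both open and closed, and hence is $\mathbb R^N$. Let $B=S^{-1}$. The displayed inequality and $B(0)=0$ give (a).

Put $p=B(d)$, $\lambda=\lambda(\|p\|^2)$, $s=k^{-2}\sum_{i<j}p_i$ and $A=\sum_{i<j}p_i^2$. Then

$$\sum_{i<j}d_ip_i=\Big(1+\lambda-\frac1{2k^2}\Big)A+\frac{k^2s^2}2\ge\frac A2+\frac{k^2s^2}2,\tag{4}$$

which gives (b).

Under the hypothesis of (c), we have $p_j=(1-s)/(1+\lambda)$. Also $p_{i+1}=rp_i$ for $j\le i<N$, where $r=1-k^{-2}(1+\lambda)^{-1}\in[0,1)$. Therefore,

$$\sum_{i\ge j}p_i^2\le\frac{p_j^2}{1-r}\le k^2(1-s)^2\le2k^2+2k^2s^2 .$$

If $\lambda=0$ or $s\ge1$, then $p_j\ge1-s$. By (4), the expression in (c) is then at least $k^2(s^2/2+1-s)\ge k^2/2$.

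Otherwise, $p_j>0$ and $\|p\|^2\ge4k^2$, so $A\ge2k^2-2k^2s^2$. By (4), the expression is at least $A/4+k^2s^2/2\ge k^2/2$. □

We now work in $\mathbb R^m$, with $m\ge M+2$. The constructions below are compatible with orthogonal transformations of $x_{M+1},\dots,x_m$ and with restriction to $\mathbb R^{M+2}$. Each inequality to be proved involves one point and at most one vector, and a rotation puts both in this subspace. It is therefore enough to choose parameters and prove inequalities for $m=M+2$. In particular, *no parameter depends on $m$*.

Split the first $M$ coordinates into $K$ consecutive blocks of length $N$. A superscript $(b)$ denotes the $b$-th block. Put

$$\sigma_b=2^{-b},\qquad\gamma_b=k^2\sigma_b^2 .$$

Let $a_i=\sigma_b$ for $i$ in block $b$, let $a_i=0$ for $i>M$, and write $d=x+a$. Define maps $U,R$, whose components beyond the $M$-th are zero, by

$$U^{(b)}(x)=\sigma_bB(d^{(b)}/\sigma_b),\qquad R^{(b)}(x)=r_bd^{(b)},\qquad r_b=\Big(\frac{\gamma_b}{\gamma_b+\|d^{(b)}\|^2}\Big)^{1/2}.$$

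The matrix $R'$ is symmetric, and its eigenvalues on block $b$ belong to $\{r_b,r_b^3\}$. Hence $\|R'v\|^2\le\langle v,R'v\rangle\le\|v\|^2$. Also,

$$\tfrac12\min\{\gamma_b,\|d^{(b)}\|^2\}\le\|R^{(b)}\|^2\le\gamma_b.\tag{5}$$

Define

$$G_0=d/k+U+R,\qquad\Phi_0=\|d\|^2/k+\|R\|^2+\gamma_K,\qquad\Psi_0=\Phi_0-\|x\|^2/k .$$

For $1\le j\le M$, let $P_j$ be the projection that sets $x_j,\dots,x_M$ to zero. If $j$ is in block $b$, define

$$\Psi_j(x)=\Psi_0(P_jx)+2k\sigma_bx_j,\qquad\Phi_j=\|x\|^2/k+\Psi_j .$$

The functions $\Psi_0,\dots,\Psi_M$ are globally Lipschitz and depend only on $x_1,\dots,x_M$. For $j\ge1$, $\Psi_j$ depends only on $x_1,\dots,x_j$.

**Lemma 2.2.** Write $D_0=\langle v,G_0'(x)v\rangle$. For all $x,v$,

$$\|G_0\|^2\le29\Phi_0,\qquad|\langle\nabla\Phi_0,v\rangle|\le2(\Phi_0D_0)^{1/2}.\tag{6}$$

If $1\le j\le M$ and $x=P_jx$, then

$$|\langle\nabla\Phi_j,v\rangle|\le8[\Phi_0(D_0+\|v-P_jv\|^2)]^{1/2},\tag{7}$$

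$$\langle\nabla\Phi_j,G_0\rangle\ge\Phi_0/(4k).\tag{8}$$

**Proof.** By Lemma 2.1(a) and (5), $\|U\|^2\le18\|R\|^2$. So $\|G_0\|\le\|d\|/\sqrt k+(1+\sqrt{18})\|R\|$, and the Cauchy–Schwarz inequality gives the first part of (6). Similarly,

$$|\langle\nabla\Phi_0,v\rangle|\le2\|d\|\|v\|/k+2\|R\|\|R'v\|\le2\Phi_0^{1/2}(\|v\|^2/k+\|R'v\|^2)^{1/2}.$$

This gives the second part of (6), and also $\|\nabla\Phi_0\|\le3\Phi_0^{1/2}$.

Now let $x=P_jx$, with $j$ in block $b$. Then

$$\nabla\Phi_j=P_j\nabla\Phi_0+2k\sigma_be_j .$$

We have $\Phi_0\ge\gamma_b/4$. For $b<K$ this follows from $\|d^{(b+1)}\|^2/k=\gamma_b/4$, and for $b=K$ from the constant term of $\Phi_0$. Thus $2k\sigma_b\le4\Phi_0^{1/2}$, and

$$|\langle\nabla\Phi_j,v\rangle|\le\Phi_0^{1/2}(2D_0^{1/2}+7\|v-P_jv\|).$$

This implies (7).

On block $l$, the vector $\frac12\nabla\Phi_0$ equals $(1/k+r_l^4)d^{(l)}$. Beyond coordinate $M$ it equals $d/k$. By Lemma 2.1(b), each block makes a nonnegative contribution to $\langle P_jd,G_0\rangle$. Therefore,

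$$\frac k2\langle\nabla\Phi_j,G_0\rangle\ge\langle P_jd,G_0\rangle+k^2\sigma_b[G_0]_j .$$

Put $X=\|P_jd\|^2/k+\sum_{l<b}\|R^{(l)}\|^2$. Since $r_l\ge r_l^2$ and $d_j>0$, the terms $d/k$ and $R$ of $G_0$ contribute at least $X$ to the right-hand side. By Lemma 2.1(b)–(c), the term $U$ contributes at least $\gamma_b/2$. On the other hand, by (5),

$$\Phi_0\le X+2\sum_{l\ge b}\gamma_l+\gamma_K\le X+4\gamma_b\le8(X+\gamma_b/2).\tag{9}$$

This proves (8). □

The next lemma joins the functions $\Phi_j$ into a single smooth function, which is radial far from the origin.

**Lemma 2.3.** There are $\rho\ge1$, $\tau>0$, a $C^\infty$ function $\Lambda$ of $x_1,\dots,x_M$ and a $C^\infty$ map $G:\mathbb R^m\to\mathbb R^m$ with the following properties. Put

$$\Phi(x)=\|x\|^2/k+\chi(\|x\|/\rho)\Lambda(x),\qquad D(v)=\langle v,G'(x)v\rangle.\tag{10}$$

Then, for all $x,v$:

(a) $D(v)\ge\|v\|^2/(2k)$ and $\|G'v\|\le3D(v)^{1/2}$;

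(b) $\Phi\ge\gamma_K/2$, $\|G\|\le6\Phi^{1/2}$ and $|\langle\nabla\Phi,v\rangle|\le9(\Phi D(v))^{1/2}$;

(c) $\langle\nabla\Phi,G\rangle\ge\Phi/(8k)$ if $|x_M|<\tau$ or $\|x\|\ge\rho$;

(d) if $1\le j\le M$ and $|x_j|,\dots,|x_M|<\tau$, then $\Lambda(x)=\Lambda(x_1,\dots,x_j,0,\dots,0)$;

(e) $\Phi(0)\le k^2$, and $G(x)=x/k$ for $\|x\|\ge2\rho$.

**Proof.** Let $0<\delta\le1$ and $\chi_j(x)=\prod_{i=j}^M\chi(x_i/\delta)$. Define $\Lambda_{M+1}=\Psi_0$ and

$$\Lambda_j=\Lambda_{j+1}+\chi_j\,\theta_{\delta^2}(\Psi_j-\Lambda_{j+1}),\qquad j=M,\dots,1 .$$

Set $\Lambda=\Lambda_1$. Define also

$$Z(x)=\sum_{i=1}^M\theta_{2\delta}(x_i)e_i,\qquad W=a/k+U+R+Z,\qquad G=x/k+\chi(\|x\|/\rho)W .$$

We choose first $\rho$, then $\delta$, and then $\tau$. Until $\rho$ is fixed, implied constants depend only on $k$ and $K$.

Call $j\in\{1,\dots,M\}$ *active* at $x$ if $|x_j|,\dots,|x_M|\le2\delta$. Since $|\theta_{\delta^2}|\le2\delta^2$ and $\nabla\chi_j=O(1/\delta)$, we have $\Lambda=\Psi_0+O(\delta^2)$ and

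$$\nabla\Lambda_j=(1-t_j)\nabla\Lambda_{j+1}+t_j\nabla\Psi_j+O(\delta).\tag{11}$$

Here $t_j\in[0,1]$, and $t_j=0$ unless $j$ is active. So, up to $O(\delta)$, $\nabla\Lambda$ is a convex combination of $\nabla\Psi_0$ and the $\nabla\Psi_j$ with $j$ active. In particular, $\nabla\Lambda=O(1)$. Also $W=O(1)$.

*Choice of $\rho$.* The matrix $J=I/k+\chi(\|x\|/\rho)(U'+R'+Z')$ is a sum of four matrices $J_i$. They satisfy $\|J_iv\|^2\le l_i\langle v,J_iv\rangle$ with $(l_i)=(1,2,1,1)$. Hence

$$\|Jv\|^2\le5\langle v,Jv\rangle,\qquad\langle v,Jv\rangle\ge\|v\|^2/k .$$

Since $G'=J+O(1/\rho)$, (a) holds for large $\rho$. For $\|x\|\ge\rho$, we have

$$G=x/k+O(1),\qquad\Phi=\|x\|^2/k+O(\|x\|),\qquad\nabla\Phi=2x/k+O(1).$$

On this region, the ratios $\|G\|^2/\Phi$, $\|\nabla\Phi\|^2/\Phi$ and $\langle\nabla\Phi,G\rangle/\Phi$ tend uniformly to $1/k$, $4/k$ and $2/k$ as $\rho\to\infty$. We can thus fix $\rho$, independently of $\delta$, so that (a) holds everywhere and (b)–(c) hold for $\|x\|\ge\rho$.

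*Choice of $\delta$.* On the ball $\|x\|\le\rho$, we have $G=G_0+Z=G_0+O(\delta)$, $\Phi=\Phi_0+O(\delta)$ and $D(v)\ge D_0$. If $j$ is active, then $x-P_jx=O(\delta)$, and the term $Z$ gives

$$D(v)\ge D_0+\|v-P_jv\|^2 .$$

Apply (6) at $x$ and (7)–(8) at $P_jx$. Since $\Phi_0\ge\gamma_K$ and $D_0\ge\|v\|^2/k$, the absolute errors $O(\delta)$ are also relative errors $O(\delta)$. Uniformly on the ball, we obtain $\|G\|^2\le(29+O(\delta))\Phi$ and

$$|\langle\nabla\Phi_j,v\rangle|\le(8+O(\delta))(\Phi D(v))^{1/2}\quad\text{if $j=0$ or $j$ is active},$$

$$\langle\nabla\Phi_j,G\rangle\ge\Big(\frac1{4k}-O(\delta)\Big)\Phi\quad\text{if $j$ is active}.$$

Both bounds are preserved by convex combinations. So, by (11), we can fix $\delta$ small enough that (b) holds on the ball, and the inequality in (c) holds wherever $\nabla\Psi_0$ has weight zero in the combination.

*Choice of $\tau$.* Put $\Psi_{M+1}=\Psi_0$. The Lipschitz functions $\Psi_l$ and $\Psi_{l+1}$ agree where $x=P_lx$. So there is $\tau\in(0,\delta]$ such that $|\Psi_l-\Psi_{l+1}|\le\delta^2$ whenever $1\le l\le M$ and $|x_l|,\dots,|x_M|<\tau$.

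Consider the open set where $|x_j|,\dots,|x_M|<\tau$. Backward induction gives $\Lambda_l=\Psi_l$ on this set for $l=M,\dots,j$. There, $\Psi_1,\dots,\Psi_j$ and $\chi_1,\dots,\chi_{j-1}$ depend only on $x_1,\dots,x_j$. This proves (d).

The case $j=M$ shows that $\nabla\Psi_0$ has weight zero when $|x_M|<\tau$, which completes (c). The case $j=1$ gives $\Phi(0)=\Phi_0(0)$, and $\Phi_0(0)\le4\gamma_1=k^2$ by (9). The rest of (e) follows from the definition of $G$. □

We now turn $\Phi$ into a merit function.

**Lemma 2.4.** There is an absolute constant $C$ with the following property. For all $k,K$ there is $\tau_1>0$ such that, for every $n\ge M+3$, some $F\in\mathcal F_n(1/(128k),C)$ satisfies (a) and (b) below. Here, for $1\le j\le M$,

$$\mathcal O_j=\{z\in\mathbb R^n\mid |z_i|<\tau_1(1+\|z\|)\text{ for } i=j,\dots,M\text{ and for }i=n\}.$$

(a) On $\mathcal O_j$, $\|F\|^2$ coincides with a function $f_j\in C^\infty(\mathbb R^n)$ that depends only on $\|z\|,z_1,\dots,z_j$.

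(b) On $\mathcal O_M$, we have $\|F\|>2^{-K-1}\|F(0)\|$.

**Proof.** Take $m=n-1$ and write $z=(x,t)$. Put $H=12\Phi^{1/2}$. By Lemma 2.3,

$$\|G\|\le H/2,\qquad|\langle\nabla H,v\rangle|\le54D(v)^{1/2}.$$

Define

$$\beta=(H^2-\|G\|^2)^{1/2},\qquad u=G/\beta,\qquad q=(H/\beta)\nabla H,\qquad p=-G'u-q .$$

Then $\|u\|\le1/\sqrt3$, $1\le H/\beta\le2/\sqrt3$ and $\nabla\beta=q-G'^Tu$. Consequently,

$$|\langle\nabla\beta,v\rangle|\le65D(v)^{1/2}.\tag{12}$$

Lemma 2.3(a) implies $\|G'\|\le9$. Hence $q$, $p$ and $\nabla\beta$ are bounded by absolute constants.

Let $\hat\Phi(x,t)$ be the function (10) in dimension $n$. It is even in $t$, and $\hat\Phi(x,0)=\Phi(x)$. Where the radicand is positive, define

$$E(x,t)=\Big(G(x)+tp(x),\ \big[144\hat\Phi(x,t)-\|G(x)+tp(x)\|^2\big]^{1/2}\Big).$$

Thus $\|E\|^2=144\hat\Phi$. The Jacobian $J_0=E'(x,0)$ is given by

$$J_0(v,s)=(G'v+sp,\ \langle\nabla\beta,v\rangle-s\langle u,p\rangle).$$

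Since $p+\nabla\beta=-(G'+G'^T)u$, we obtain the identity

$$\langle(v,s),J_0(v,s)\rangle=D(v-su)+s^2\frac H{\beta^2}\langle\nabla H,G\rangle .$$

Moreover, $\|v\|^2+s^2\le2(\|v-su\|^2+s^2)$. Therefore,

$$\langle(v,s),J_0(v,s)\rangle\ge\frac{\|v\|^2+s^2}{64k}\qquad\text{if }\langle\nabla H,G\rangle\ge\frac H{32k}.\tag{13}$$

Next, put $\Gamma=2200$ and $J_1(v,s)=(G'v,\langle\nabla\beta,v\rangle+\Gamma s)$. By (12), for every $x$,

$$\langle(v,s),J_1(v,s)\rangle\ge\frac{D(v)}2+\Big(\Gamma-\frac{65^2}2\Big)s^2\ge\frac{\|v\|^2+s^2}{4k}.\tag{14}$$

The norms of $J_0$ and $J_1$ are bounded by an absolute constant, which we call $C-1$.

The operator $F$ will interpolate between these two Jacobians. Let $\zeta_0:\mathbb R\to[0,1]$ be $C^\infty$, equal to 0 on $(-\infty,1/32]$ and to 1 on $[1/16,\infty)$. Put $\zeta=\zeta_0(k\langle\nabla H,G\rangle/H)$. By Lemma 2.3(c),

$$\zeta(x)=1\quad\text{if }|x_M|<\tau\text{ or }\|x\|\ge\rho.\tag{15}$$

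For $\eta>0$, define

$$w(x)=\eta(1+\|x\|^2)^{1/2},\qquad\vartheta(x,t)=\zeta(x)\,w(x)\,\theta_1(t/w(x)),$$

$$F(x,t)=E(x,\vartheta)+\Gamma(t-\vartheta)e_n .$$

We have $|\vartheta|\le2w(x)$. The function $\theta_1(y)-y\theta_1'(y)$ is bounded and $\nabla\zeta$ has compact support, so $\nabla_x\vartheta=O(\eta)$ uniformly. The derivative $\alpha=\partial\vartheta/\partial t$ lies in $[0,1]$ and vanishes where $\zeta=0$.

For small $\eta$, the map $E$ is smooth near the set $|t|\le2w(x)$, and $E'(x,t)=E'(x,0)+O(\eta)$ uniformly on this set. For $\|x\|\le3\rho$ this follows by compactness. It extends to all $x$ because, by Lemma 2.3(e) and (10), $E$ is positively homogeneous of degree one on $\|x\|\ge2\rho$. So $F$ is $C^\infty$, and the chain rule gives

$$F'=\alpha J_0+(1-\alpha)J_1+O(\eta)$$

uniformly on $\mathbb R^n$. The condition in (13) holds wherever $\alpha>0$. By (13) and (14), we can fix $\eta$ so that $F\in\mathcal F_n(1/(128k),C)$.

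Take $\tau_1=\min\{1/4,\ \eta/2,\ \tau/(1+2\rho)\}$, and let $z\in\mathcal O_j$. Then $|t|\le\frac43\tau_1(1+\|x\|)\le w(x)$. If $\|z\|\le2\rho$, then $|x_j|,\dots,|x_M|<\tau$. If $\|z\|>2\rho$, then $|t|\le\|z\|/2$, so $\|x\|\ge\rho$; also $\chi(\|z\|/\rho)=0$.

In both cases, (15) gives $\vartheta=t$ and $F(z)=E(z)$. By Lemma 2.3(d),

$$\|F(z)\|^2=144\hat\Phi(z)=144\big[\|z\|^2/k+\chi(\|z\|/\rho)\Lambda(z_1,\dots,z_j,0,\dots,0)\big].$$

This proves (a). Finally, $0\in\mathcal O_M$ and $\hat\Phi\ge\gamma_K/2\ge\frac12\,4^{-K}\hat\Phi(0)$, which proves (b). □

**Theorem 2.1.** There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $0<\varepsilon\le1/4$ and $0<\xi<1$. There is $n_0=n_0(\kappa,\varepsilon,\xi)$ such that, for every $n\ge n_0$ and every black-box method, there is $F\in\mathcal F_n(\mu,L)$ for which, with probability at least $1-\xi$, none of the first $\lfloor c\,\kappa^3\ln(1/\varepsilon)\rfloor$ trial points satisfies (3).

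**Proof.** Take

$$\kappa_0=128C,\qquad k=\lfloor\kappa/\kappa_0\rfloor,\qquad K=\lfloor\log_2(1/\varepsilon)\rfloor-1 .$$

Then $2^{-K-1}\ge\varepsilon$, and $M=Kk^3\ge c\,\kappa^3\ln(1/\varepsilon)$ with $c=1/(24\kappa_0^3)$. Multiply the map of Lemma 2.4 by $L/C$, and scale the $f_j$ accordingly. The resulting map $F$ belongs to $\mathcal F_n(\mu,L)$.

Let $Q$ be a uniformly distributed orthogonal matrix with columns $q_i$, independent of the seed. The map $F_Q(z)=QF(Q^Tz)$ also belongs to $\mathcal F_n(\mu,L)$.

Fix the seed. Consider an auxiliary run in which the $j$-th trial point $z^j$ is answered with the value and derivatives of $z\mapsto f_j(Q^Tz)$, for $j=1,\dots,M$. This function depends on $Q$ only through $q_1,\dots,q_j$. Hence $z^j$ is determined by $q_1,\dots,q_{j-1}$.

Given these columns, each $q_i$ with $i\ge j$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $\langle q_i,z^j\rangle^2$ is at most $\|z^j\|^2/(n-M)$. Markov's inequality and a union bound give

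$$\Pr\big[Q^Tz^j\notin\mathcal O_j\text{ for some }j\le M\big]\le\frac{M(M+1)}{(n-M)\tau_1^2}.$$

Since $\tau_1$ does not depend on $n$, this is at most $\xi$ for large $n$.

Suppose that $Q^Tz^j\in\mathcal O_j$ for all $j\le M$. The sets $\mathcal O_j$ are open. So, by Lemma 2.4(a) and induction, the auxiliary run coincides with the run on $\|F_Q\|^2$. Since $\mathcal O_j\subset\mathcal O_M$, Lemma 2.4(b) shows that none of $z^1,\dots,z^M$ satisfies (3). Averaging over the seed and applying Fubini's theorem, we obtain a fixed $Q$ with the required property. □

## 3 Constrained and Perturbed Problems

In this section, the parameters and the dimension are as in Theorem 2.1. We say that *the cubic bound holds* for a family of minimization problems if every black-box method has the following behavior on some member of the family: with probability at least $1-\xi$, none of its first $\lfloor c\,\kappa^3\ln(1/\varepsilon)\rfloor$ trial points reduces the objective function to $\varepsilon^2$ times its initial value.

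Constraints do not remove the difficulty as long as many variables remain free.

**Corollary 3.1.** Let $\Omega_0$ have the form (1), with $g\in C^\infty$, and let $x^0\in\Omega_0$. Let $\Omega=\Omega_0\times\mathbb R^n$, and let $p$ be a positive integer. Over $\mu$-strongly monotone, $L$-Lipschitz operators, the cubic bound holds for (2), started at $x=(x^0,0)$, $z=-g(x^0)$, $y=0$, $u=0$, $v=0$.

**Proof.** Use the operator $(x',x'')\mapsto(\mu(x'-x^0),F_Q(x''))$. Then (2) is the sum of $\|F_Q(x'')\|^2$ and a known nonnegative function of the other variables, which vanishes at the initial point. So a method for (2) yields a method for $\|F_Q\|^2$. □

For monotone operators, Algorithm 4.1 of (Ref. 1) calls a minimization method on the merit functions of $F(x)+t(x-a)$, with $t>0$. The following result gives the worst-case cost of one such problem.

**Corollary 3.2.** Fix $a\in\mathbb R^n$ and $t>0$, and put $\kappa=L/t$. Over monotone $L$-Lipschitz maps $F\in C^\infty$, the cubic bound holds for $\|F(x)+t(x-a)\|^2$, started at $a$.

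**Proof.** Take $F_Q\in\mathcal F_n(t,L)$ and $F(x)=F_Q(x-a)-t(x-a)$. This map is monotone. It is $L$-Lipschitz because $\|(F_Q'-tI)v\|^2\le\|F_Q'v\|^2-t^2\|v\|^2$. □

The construction also applies on a compact set to the regularized gap function of Fukushima (Ref. 14).

**Corollary 3.3.** Let $\Omega$ be the closed unit ball and let $\alpha\ge L^2/\mu$. Over $F\in\mathcal F_n(\mu,L)$, the cubic bound holds for

$$f_\alpha(x)=\max_{y\in\Omega}\{\langle F(x),x-y\rangle-\tfrac\alpha2\|x-y\|^2\},$$

started at 0, for methods whose trial points lie in $\Omega$.

**Proof.** Use $F(x)=\lambda F_Q(x/\lambda)$, with $\lambda>0$. For $x\in\Omega$,

$$\|x-F(x)/\alpha\|\le(1-\mu/\alpha)^{1/2}+\lambda\|F_Q(0)\|/\alpha .$$

This is less than 1 for a small $\lambda$ that does not depend on $Q$. Then $f_\alpha=\|F\|^2/(2\alpha)$ near $\Omega$. □

The free variables in Corollary 3.1 cannot be dispensed with. If $s=n$ in (1) and $p>1$, the gradient of (2) with respect to $v$, at $y=0$, $u=0$, $v=0$, equals $-2F(x)$. A method can then recover the operator from the merit function.

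## 4 Algorithm

The direction $-F(x)$ is a descent direction for $f$, but a black-box method does not know it. The algorithm below maintains a vector $d_t$ that, on average, does a constant fraction as well as $F/\|F\|$.

Put $\ell=L^2/\mu$, or $\ell=L$ if $F'$ is known to be symmetric everywhere. In both cases $\ell\ge L$ and

$$\|F'(x)^Tv\|^2\le\ell\,\langle v,F'(x)v\rangle.\tag{16}$$

We may assume that $F(0)\ne0$.

**Algorithm 4.1.** Set $x_0=d_0=0$, $\eta=1/(2\ell)$ and $\delta=\mu/(24L\ell)$. For $t=0,1,\dots$, perform the following steps.

**Step 1:** *Move.* Set $x_{t+1}=x_t-\delta f(x_t)^{1/2}d_t$.

**Step 2:** *Sample a gradient.* Draw $s_t$ uniformly from $[0,1]$, and set

$$y_t=x_t+s_t(x_{t+1}-x_t),\qquad w_t=f(x_t)^{1/2}\,\frac{\nabla f(y_t)}{2f(y_t)} .$$

**Step 3:** *Update the direction.* Let $d_{t+1}$ be the projection of $d_t+\eta w_t$ on the unit ball.

**Theorem 4.1.** Let $F\in\mathcal F_n(\mu,L)$, $0<\varepsilon\le1/4$ and

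$$T=\lceil1152\,(L\ell/\mu^2)\ln(1/\varepsilon)\rceil .$$

Then $x_T$ satisfies (3) with probability at least $1-\varepsilon$. The number of trial points is $2T+1$. This is $O(\kappa^3\ln(1/\varepsilon))$ in general, and $O(\kappa^2\ln(1/\varepsilon))$ in the symmetric case.

**Proof.** Put $h=\|F\|$. On the segment $[x_t,x_{t+1}]$ we have $|h-h(x_t)|\le L\delta h(x_t)\le h(x_t)/24$. So $h>0$ and $2/3\le h(x_t)/h\le2$ on this segment.

Let $u_t=F(y_t)/h(y_t)$. Then $w_t=[h(x_t)/h(y_t)]F'(y_t)^Tu_t$. Using (16), we obtain

$$\|w_t\|\le2L,\qquad\langle w_t,u_t\rangle\ge2\mu/3,\qquad\eta\|w_t\|^2\le\langle w_t,u_t\rangle .$$

Since the projection is nonexpansive and $\|u_t\|=1$, it follows that

$$\|d_t-u_t\|^2-\|d_{t+1}-u_t\|^2\ge2\eta\mu/3-2\eta\langle w_t,d_t\rangle.\tag{17}$$

The Jacobian of $F/h$ has norm at most $L/h$. Hence $F/h$ maps each segment to a curve of length at most $2L\delta$, and

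$$\sum_{t=0}^{T-2}\|u_{t+1}-u_t\|\le2L\delta T .$$

Moreover,

$$\|d_{t+1}-u_{t+1}\|^2-\|d_{t+1}-u_t\|^2=2\langle d_{t+1},u_t-u_{t+1}\rangle\le2\|u_{t+1}-u_t\| .$$

So the sum over $t<T$ of the left-hand sides of (17) is at most $1+4L\delta T=1+\eta\mu T/3$. Write $Y_t=\delta\langle w_t,d_t\rangle$ and $A=\mu\delta T/6$. We have proved that

$$\sum_{t<T}Y_t\ge A-\delta\ell\ge A-\frac1{24},\qquad\text{where }A\ge8\ln(1/\varepsilon).\tag{18}$$

Now $w_t=h(x_t)\nabla\ln h(y_t)$. Integration along the segment shows that the mean of $Y_t$, given $s_0,\dots,s_{t-1}$, is $\ln h(x_t)-\ln h(x_{t+1})$. Since $|Y_t|\le2L\delta$, the Azuma–Hoeffding inequality gives

$$\Pr\Big[\sum_{t<T}Y_t-\ln\frac{h(x_0)}{h(x_T)}\ge\frac A2\Big]\le\exp\Big(-\frac{2(A/2)^2}{T(4L\delta)^2}\Big)=\exp\Big(-\frac T{1152\kappa^2}\Big)\le\varepsilon .$$

Outside this event, (18) yields $\ln[h(x_0)/h(x_T)]\ge A/2-1/24\ge\ln(1/\varepsilon)$. □

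## 5 Final Remarks

Theorems 2.1 and 4.1 show that, for large $\kappa$, the randomized complexity of minimizing $\|F\|^2$ over $\mathcal F_n(\mu,L)$, taken uniformly in $n$, is of order exactly $\kappa^3\ln(1/\varepsilon)$. In all these problems the only stationary point is the solution, so the equivalence of (Ref. 1) holds in its strongest form. The loss in efficiency comes from the information discarded in passing from $F$ to $f$. A method that also receives the residual vector, such as a Gauss–Newton method, is not subject to the bound.

The following questions are not settled here.

(a) We have not optimized $c$ and $\kappa_0$, nor estimated $n_0$. The smallest dimension in which the cubic bound appears remains to be determined.

(b) The hard operators have large second derivatives, and some feature of this kind is necessary. If $\nabla f$ has Lipschitz constant $O(L^2)$, gradient descent needs only $O(\kappa^2\ln(1/\varepsilon))$ steps. We do not know how much smoothness is compatible with the exponent 3.

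(c) For symmetric Jacobians we have proved only an upper bound, and we do not know whether its exponent 2 is sharp in the present model.

## References

1. Andreani, R., Friedlander, A., and Martínez, J. M., *Solution of Finite-Dimensional Variational Inequalities Using Smooth Optimization with Simple Bounds*, Journal of Optimization Theory and Applications, Vol. 94, pp. 635–657, 1997.

2. Tseng, P., *On Linear Convergence of Iterative Methods for the Variational Inequality Problem*, Journal of Computational and Applied Mathematics, Vol. 60, pp. 237–252, 1995.

3. Nesterov, Y., and Scrimali, L., *Solving Strongly Monotone Variational and Quasi-Variational Inequalities*, Discrete and Continuous Dynamical Systems, Vol. 31, pp. 1383–1396, 2011.

4. Diakonikolas, J., *Halpern Iteration for Near-Optimal and Parameter-Free Monotone Inclusion and Strong Solutions to Variational Inequalities*, arXiv:2002.08872, 2020.

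5. Abernethy, J., Lai, K. A., and Wibisono, A., *Last-Iterate Convergence Rates for Min-Max Optimization*, arXiv:1906.02027, 2019.

6. Yue, P., Fang, C., and Lin, Z., *On the Lower Bound of Minimizing Polyak-Łojasiewicz Functions*, arXiv:2212.13551, 2022.

7. Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A., *Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions*, Proceedings of the 37th International Conference on Machine Learning, 2020.

8. Cutkosky, A., Mehta, H., and Orabona, F., *Optimal Stochastic Non-smooth Non-convex Optimization through Online-to-Non-convex Conversion*, arXiv:2302.03775, 2023.

9. Kornowski, G., *The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization*, arXiv:2609.17780, 2026.

10. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

11. Woodworth, B., and Srebro, N., *Lower Bound for Randomized First Order Convex Optimization*, arXiv:1709.03594, 2017.

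12. Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A., *Lower Bounds for Finding Stationary Points I*, Mathematical Programming, Vol. 184, pp. 71–120, 2020.

13. Zinkevich, M., *Online Convex Programming and Generalized Infinitesimal Gradient Ascent*, Proceedings of the 20th International Conference on Machine Learning, pp. 928–936, 2003.

14. Fukushima, M., *Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.
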